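\documentclass[12pt]{amsproc}

\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\defeq}{\mathrel{\mathop:}=}

\title{The number of walks needed to approximate modulus on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask how many walks of a connecting family must be kept in order to recover its $p$-modulus up to a given relative error, and determine the worst case, up to constants, for every $1<p<\infty$. For two vertices of a simple graph on $N$ vertices and a fixed tolerance, the answer is $N^{2p/(p+1)}$. When $p=2$, we show that $k$ paths recover the effective resistance to within $\frac{2}{3\sqrt3}Nk^{-3/2}$, and that this constant is optimal. We then prove that on dense random graphs the number of walks used by the basic algorithm for modulus lies between two inverted parabolas.
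\end{abstract}
\maketitle

\section{Introduction}

The modulus of a family of walks on a graph is a discrete form of the extremal length of Ahlfors and Beurling. For the walks that connect two vertices, Duffin \cite{duff} identified it with effective conductance. Albin, Darabi Sahneh, Goering and Poggi-Corradini \cite{ADGP} developed the theory for general families and gave an algorithm that collects shortest walks, one at a time, until they account for almost all of the modulus. See \cite{ABPPW} for the dependence on the exponent $p$, and \cite{AP} for the dual problem. The algorithm is useful when some small subfamily has nearly full modulus. In \cite{ADGP} such a subfamily is expected when the graph has a few choke points, and the expectation is tested numerically.

In this paper we ask how small the best subfamily is when nothing is assumed about the graph. Suppose there are $N$ vertices and $M$ edges. Albin and Poggi-Corradini \cite[Theorem 3.5]{AP} proved that $M$ walks always recover the modulus exactly. For $p=2$ and a relative error $\eps$, Maurey's sampling argument \cite{pisier} shows that $O(N^{3/2}/\eps)$ paths between two vertices are enough (Remark \ref{rem:general}). We know of no better upper bound, and of no previous study of the worst case. We show that the true order is $N^{4/3}\eps^{-2/3}$, until this reaches $N^2$. More generally, for every $p$ we find the worst case as a joint function of $N$, $M$, $\eps$ and the modulus itself. For $p=2$ we also find the best constant in the underlying inequality.

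Several neighboring problems have been studied. Chan, Lau, Schild, Wong and Zhou \cite{CLSWZ} minimize effective resistance under a budget on edges, by sampling paths from an electrical flow. Baier, K\"ohler and Skutella \cite{BKS} maximize a capacitated flow under a budget on paths. C\'aceres et al.\ \cite{caceres} decompose a flow exactly into few paths, using signed powers of two as weights, a device related to the one in Section \ref{sec:scales}. These works concern approximation algorithms, and compare with the best solution within the budget or the smallest decomposition. We compare with the whole family. We borrow from the theory of maximum flows the fact that an acyclic integer flow in a simple graph uses few edges, see \cite{ET,GY,KL}.

After fixing notation, we state the main results in Section \ref{sec:results} and prove them in Sections \ref{sec:integer}--\ref{sec:layered}. In Section \ref{sec:examples} we return to two examples from \cite{ADGP}, via walks and random graphs. For the latter, the authors of \cite{ADGP} saw an inverted parabola when they plotted the number of walks against the edge probability, and they asked for an explanation. We give one for large graphs.

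\section{Notations and Definitions}

Throughout, $G=(V,E)$ is a simple, finite, connected, unweighted graph with $|V|=N$ and $|E|=M$. We fix $1<p<\infty$ and set $q\defeq p/(p-1)$. The letters $c,C$ denote positive constants that depend only on $p$, and $a\asymp b$ means $ca\le b\le Ca$.

For a walk $\ga$, let $x_\ga(e)$ be the number of times it crosses $e$. A {\sf density} $\rho:E\to[0,\infty)$ gives $\ga$ the length $\ell_\rho(\ga)\defeq\sum_e x_\ga(e)\rho(e)$. It is {\sf admissible} for a family $\Ga$ if all walks of $\Ga$ have length at least $1$. For a non-empty family of non-constant walks, the {\sf $p$-modulus} and the {\sf $p$-resistance} are
\[
\Mod_p(\Ga)\defeq\min_{\rho\text{ admissible}}\sum_{e\in E}\rho(e)^p,
\qquad R_p(\Ga)\defeq\Mod_p(\Ga)^{1-q}.
\]
If $A,B\subset V$ are disjoint and non-empty, the {\sf connecting family} $\Ga(A,B)$ consists of all walks from $A$ to $B$. In this case $R_2$ is the effective resistance.

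\begin{definition}
For $0<\eps<1$, let $\kappa_p(\Ga,\eps)$ be the least cardinality of a subfamily $\Ga'\subset\Ga$ with $\Mod_p(\Ga')\ge(1-\eps)\Mod_p(\Ga)$, or equivalently with
\begin{equation}\label{eq:tol}
R_p(\Ga')\le(1-\eps)^{1-q}R_p(\Ga).
\end{equation}
\end{definition}

\begin{example}[Choked graph]
As in \cite[Section 9]{ADGP}, attach a pendant vertex to a complete graph on $N-1$ vertices, and connect it to a vertex other than its neighbor. Then $R_2(\Ga)=1+2/(N-1)$. The $k\le N-2$ paths with the fewest hops have resistance $1+2/(k+1)$. Hence $\kappa_2(\Ga,\eps)\le\lceil 2/\eps\rceil$, however large $N$ is.
\end{example}

A {\sf flow} from $A$ to $B$ is an antisymmetric function $f$ on oriented edges whose divergence vanishes outside $A\cup B$. Its {\sf value} is the net amount leaving $A$. In sums over $E$ each edge is given one orientation. Write $\nabla v(x,y)\defeq v(y)-v(x)$. If $v:V\to\R$ is constant on $A$ and on $B$, and $f$ has value $n$, then
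\begin{equation}\label{eq:parts}
\sum_{e\in E}f(e)\nabla v(e)=n\,(v(B)-v(A)).
\end{equation}
We call $f$ {\sf monotone} if it carries nothing into $A$ or out of $B$, and some function on $V$ strictly increases along every oriented edge where $f>0$. A monotone flow of value $n$ is a positive combination of at most $M$ paths from $A$ to $B$ that follow its direction, with total weight $n$.

The next two lemmas are known, see \cite{ABPPW,AP}. We include the short proofs.

\begin{lemma}\label{lem:holder}
Give the walks of a finite family $\Ga'$ weights $\lambda_\ga\ge0$ with sum $S>0$, and let $\eta\defeq\sum\lambda_\ga x_\ga$. Then $R_p(\Ga')\le S^{-q}\sum_e\eta(e)^q$.
\end{lemma}

\begin{proof}
If $\rho$ is admissible, then $S\le\sum_e\rho(e)\eta(e)\le\|\rho\|_p\|\eta\|_q$. Minimize over $\rho$ and use $q/p=q-1$.
\end{proof}

\begin{lemma}\label{lem:current}
For $\Ga=\Ga(A,B)$ there is a monotone flow $f$ of value $1$, the {\sf current}, with $\sum_e|f(e)|^q=R_p(\Ga)$. When $p=2$ it is the gradient of a function that is constant on $A$ and on $B$. Moreover, $\kappa_p(\Ga,\eps)\le M$.
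\end{lemma}

\begin{proof}
Let $u$ minimize $\sum|\nabla u|^p$ subject to $u|_A=0$ and $u|_B=1$, and let $m$ be the minimum. By truncation we may take $0\le u\le1$. The Euler--Lagrange equations say that $f\defeq m^{-1}|\nabla u|^{p-2}\nabla u$ is a flow. It is monotone, has value $1$ by \eqref{eq:parts}, and satisfies $\sum|f|^q=m^{1-q}$. Since $|\nabla u|$ is admissible, $R_p(\Ga)\ge m^{1-q}$. If $\Ga'$ consists of at most $M$ paths that decompose $f$, then $R_p(\Ga)\le R_p(\Ga')\le m^{1-q}$ by Lemma \ref{lem:holder}.
\end{proof}

Finally, we recall the Karush--Kuhn--Tucker conditions for $p=2$, from \cite[Sections 7 and 8]{ADGP}. The extremal density of any family $\Ga$ is a finite sum
\begin{equation}\label{eq:kkt}
\rho=\sum_{\ga\in\Ga}\lambda_\ga x_\ga,\qquad \lambda_\ga\ge0,\qquad \ell_\rho(\ga)=1\text{ whenever }\lambda_\ga>0.
\end{equation}
Pairing this with $\rho$ gives $\sum\lambda_\ga=\Mod_2(\Ga)$.

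\section{Small subfamilies of connecting families}\label{sec:results}

\begin{theorem}[Effective resistance from $k$ paths]\label{thm:two}
For every $k\ge1$, a connecting family $\Ga$ has a subfamily $\Ga'$ of at most $k$ paths with
\[
R_2(\Ga')\le R_2(\Ga)+\frac{2}{3\sqrt3}\,\frac{N}{k^{3/2}}.
\]
The constant cannot be lowered, even if $A$ and $B$ are single vertices and $k$ is required to be large.
\end{theorem}

\begin{theorem}[General exponents]\label{thm:p}
For every $k\ge1$, a connecting family $\Ga$ has a subfamily $\Ga'$ of at most $3k$ paths with
\[
R_p(\Ga')\le R_p(\Ga)+C\,\frac{\min\{M,N\sqrt k\}}{k^q}.
\]
\end{theorem}

These inequalities are proved in Sections \ref{sec:two} and \ref{sec:scales}. They lead to the answer to our question. Define
\[
K_p(N,M,m,\eps)\defeq\min\left\{\Big(\frac N\eps\Big)^{\frac{2(p-1)}{p+1}}m^{\frac2{p+1}},\ \Big(\frac M\eps\Big)^{\frac{p-1}p}m^{\frac1p},\ M\right\}.
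\]

\begin{theorem}[Number of walks]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Every connecting family satisfies $\kappa_p(\Ga,\eps)\le C\,K_p(N,M,\Mod_p(\Ga),\eps)$.
\item[(ii)] Let $2\le N\le M\le N^2$, $N^{1-p}\le m\le N$ and $0<\eps\le1/2$. There is a graph with at most $CN$ vertices and $CM$ edges, containing two vertices whose connecting family satisfies
\[
\Mod_p(\Ga)\asymp m\qquad\text{and}\qquad\kappa_p(\Ga,\eps)\ge c\,K_p(N,M,m,\eps).
\]
\end{itemize}
\end{theorem}

The range of $m$ in (ii) covers all the values possible for two vertices $s,t$. Indeed, one path has modulus at least $N^{1-p}$, and $\Mod_p(\Ga(s,t))\le\deg(s)$. We postpone the proof to Section \ref{sec:layered}, together with the optimality of the constant in Theorem \ref{thm:two}.

\begin{corollary}[Two vertices]\label{cor:pair}
For $0<\eps\le1/2$, the maximum of $\kappa_p(\Ga(s,t),\eps)$ over all graphs with at most $N$ vertices is
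\[
\asymp\min\left\{N^{\frac{2p}{p+1}}\,\eps^{-\frac{2(p-1)}{p+1}},\ N^2\right\}.
\]
For $p=2$ it is at most $\lceil\frac13N^{4/3}\eps^{-2/3}\rceil$.
\end{corollary}

\begin{proof}
The middle term of $K_p(N,N^2,N,\eps)$ is a weighted geometric mean of the other two, so it can be dropped. Now use Theorem \ref{thm:main}, with $N/C$ in place of $N$ in part (ii). For $p=2$, the density equal to $1$ on the edge $st$, if present, and to $1/2$ on the other edges at $s$ or $t$ shows that $R_2(\Ga)\ge2/N$. With the stated number of paths, the error in Theorem \ref{thm:two} is at most $2\eps/N\le\eps R_2(\Ga)$.
\end{proof}

\begin{remark}
By \cite[Theorem 9.1]{ADGP}, the subfamily returned by the algorithm of \cite{ADGP} satisfies \eqref{eq:tol}. So, however it is implemented, for $p=2$ and a fixed tolerance $\eps\le1/2$ it needs at least $cN^{4/3}$ iterations for some pairs of vertices.
\end{remark}

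\begin{remark}\label{rem:general}
Let $p=2$ and let $\Ga$ be any family of simple paths. Sample $k$ paths independently, with probabilities proportional to the weights in \eqref{eq:kkt}. By Lemma \ref{lem:holder}, the expected excess resistance is at most $h/k$, where $h$ is the mean number of hops, and $h\le\sqrt{MR_2(\Ga)}$ by Cauchy--Schwarz. This gives the bound $O(N^{3/2}/\eps)$ mentioned in the Introduction. Theorem \ref{thm:two}, on the other hand, fails for general families. For even $N$, the complete graph splits into $N/2$ edge-disjoint Hamiltonian paths. They form a family of modulus at most $1$ with $\kappa_2\ge(1-\eps)N/2$, whereas a connecting family of that modulus has $\kappa_2\le C(N/\eps)^{2/3}$.
\end{remark}

\section{Integer flows}\label{sec:integer}

We use two standard facts, the flow decomposition theorem and the integrality of flow polytopes, see \cite{AMO}. Both are applied after contracting $A$ and $B$ to single vertices.

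\begin{lemma}\label{lem:standard}
\leavevmode
\begin{itemize}
\item[(i)] If $g$ is an integer flow of value $n\ge1$, there are $n$ paths from $A$ to $B$, not necessarily distinct, that together cross each edge $e$ at most $|g(e)|$ times.
\item[(ii)] A flow $f$ whose value is an integer is a convex combination of integer flows $F$ of the same value with $|F(e)-f(e)|<1$ for all $e$.
\end{itemize}
\end{lemma}

We call the flows in (ii) {\sf roundings} of $f$. A rounding vanishes wherever $f$ does and never has the opposite sign. So roundings of monotone flows are monotone. The next bound is also known \cite{GY,KL}.

\begin{lemma}\label{lem:support}
A monotone integer flow $F$ of value $n\ge1$ is non-zero on at most $2N\sqrt n$ edges.
\end{lemma}

\begin{proof}
Number the vertices $1,\dots,N$ so that the flow runs upward, and say that the edge $\{i,j\}$ has span $|i-j|$. Since $F$ is a sum of $n$ increasing paths, the spans of the edges it uses add up to at most $nN$. So it uses at most $N\sqrt n$ edges of span greater than $\sqrt n$. Since $G$ is simple, there are at most $N\sqrt n$ other edges.
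\end{proof}

\section{The case $p=2$}\label{sec:two}

Rounding the current gives the right order in Theorem \ref{thm:two}, as we will see in Proposition \ref{prop:via}. To obtain the constant, we start instead from the best integer flow and approximate it by a gradient.

\begin{proof}[Proof of the inequality in Theorem \ref{thm:two}]
Let $g$ minimize $\sum g^2$ among integer flows of value $k$, and set $\Delta\defeq\sum g^2-k^2R_2(\Ga)$. By Lemmas \ref{lem:standard}(i) and \ref{lem:holder}, it is enough to show that $\Delta\le2N\sqrt{k/27}$.

Let $f$ be the current. The flow $g-kf$ has value $0$. By \eqref{eq:parts}, it is orthogonal to $kf$ and to $\nabla v$, for every $v$ that is constant on $A$ and on $B$. Hence, for all such $v$,
\begin{equation}\label{eq:proj}
\Delta=\sum_e(g-kf)^2\le\sum_e(g-\nabla v)^2.
\end{equation}

{\em Step 1: an integer potential.} Contract $A$ and $B$, and give each oriented edge the cost $2g(x,y)+1$. This is the change in $\sum g^2$ caused by sending one more unit along it. A cycle has non-negative cost because $g$ is minimal, and crossing an edge back and forth costs $2$. So the least cost $u(x)$ of a walk from $A$ to $x$ is a well-defined integer, and $u$ is constant on $A$ and on $B$. The triangle inequality, in both directions, gives $|\nabla u-2g|\le1$. Orient the edges so that $d_e\defeq\nabla u(e)\ge0$. Then
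\begin{equation}\label{eq:parity}
(2g(e)-d_e)^2=\begin{cases}1&\text{if $d_e$ is odd,}\\0&\text{if $d_e$ is even.}\end{cases}
\end{equation}

{\em Step 2: the choice of $v$.} Let $\theta\defeq(27k)^{-1/2}$, and for $i\in\Z$ put
\[
a_i\defeq\theta\,|u^{-1}(i)|,\qquad\tau_i\defeq\frac{a_i+a_{i+1}}2,\qquad\text{so that}\quad\sum_i\tau_i=\theta N.
\]
Define $\phi(x)\defeq\sum_{i<u(x)}\min\{1,\tau_i\}$ and $s_e\defeq\nabla\phi(e)$. Note that $0\le s_e\le d_e$. Take $v\defeq(u-\phi)/2$ in \eqref{eq:proj}. Expanding the square,
\[
\Delta\le\sum_eg(e)s_e+\frac14\sum_e\Big[(2g(e)-d_e)^2-s_e(2d_e-s_e)\Big].
\]
By \eqref{eq:parts}, the first sum is at most $k\theta N$.

Consider the bracket for an edge from level $u=i$ to level $u=j$, and let $t_{ij}\defeq\tau_i+\dots+\tau_{j-1}$. If $d_e$ is even, the bracket is at most $0$ by \eqref{eq:parity}. If $d_e=1$, it equals $(1-\tau_i)_+^2$. If $d_e\ge3$ is odd, it is at most $(1-5t_{ij})_+$. Indeed, when $s_e<1$ we have $s_e=t_{ij}$ and $2d_e-s_e\ge5$, and when $s_e\ge1$ the bracket is negative. There are at most $a_ia_j/\theta^2$ edges between the two levels. Therefore
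\begin{equation}\label{eq:nearfar}
\Delta\le k\theta N+\frac{1}{4\theta^2}\Big(\sum_i\tau_i^2(1-\tau_i)_+^2+\Sigma\Big),\qquad
\Sigma\defeq\sum_{j\ge i+3}a_ia_j(1-5t_{ij})_+,
\end{equation}
where we also used $a_ia_{i+1}\le\tau_i^2$.

{\em Step 3: the long edges.} Lay intervals $I_i$ of length $a_i$ end to end on a line, so that $t_{ij}$ is the distance between the midpoints of $I_i$ and $I_j$. For $j\ge i+3$, all of $I_j$ is at distance at least $\tau_i$ from the midpoint of $I_i$. A convex function at the midpoint of an interval is at most its average there, so
\[
\sum_{j:\,j\ge i+3}a_j(1-5t_{ij})_+\le\int_{\tau_i}^\infty(1-5t)_+\,dt=\frac{(1-5\tau_i)_+^2}{10}.
\]
Thus $\Sigma\le\sum_ia_i(1-5\tau_i)_+^2/10$. Summing first over the left endpoint gives the same bound with $a_{i+1}$ in place of $a_i$. Averaging the two, $\Sigma\le\sum_i\tau_i(1-5\tau_i)_+^2/10$.

Finally, for all $\tau\ge0$,
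\[
\tau(1-\tau)_+^2+\frac{(1-5\tau)_+^2}{10}\le\frac4{27}.
\]
For $\tau\ge1/5$ only the first term is present, and its maximum is $4/27$. For $\tau\le1/5$ the left side equals $\frac1{10}+\frac{\tau^2}2+\tau^3\le0.128$. So \eqref{eq:nearfar} yields
\[
\Delta\le k\theta N+\frac1{4\theta^2}\cdot\frac4{27}\,\theta N=2N\sqrt{k/27}.\qedhere
\]
\end{proof}

\section{Rounding on several scales}\label{sec:scales}

A single rounding makes errors of the same size on all edges. When $p$ is close to $1$, the errors on edges with a large current are much more expensive than the rest. We correct them with paths of smaller and smaller weight, and use fewer paths at each scale. The correcting paths may run against the current, but only on edges where it is small.

\begin{proof}[Proof of Theorem \ref{thm:p}]
Let $f$ be the current, and orient the edges so that $0\le f\le1$. Put $\Phi\defeq\min\{M,N\sqrt k\}$ and $J\defeq\lfloor\sqrt k\rfloor$. Define
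\[
k_0\defeq k,\qquad k_j\defeq\lfloor k/j^2\rfloor\quad(1\le j\le J),\qquad S_j\defeq\sum_{i=0}^j2^{-i}k_i.
\]
Then $k_j\ge k/(2j^2)$ for $j\ge1$, $\sum k_j<3k$, and $k\le S_j\le2k$.

For $0\le j\le J$, the flow $2^jS_jf$ has integer value. Let $F_j$ be $2^{-j}$ times one of its roundings, and let $E_j$ be the support of $F_j$. By Lemma \ref{lem:support},
\begin{equation}\label{eq:Fj}
F_j\ge0,\qquad|F_j-S_jf|<2^{-j},\qquad|E_j|\le3\cdot2^{j/2}\Phi.
\end{equation}
Set $g_0\defeq F_0$ and $g_j\defeq F_j-F_{j-1}$. Then $2^jg_j$ is an integer flow of value $k_j$. Extract $k_j$ paths from it by Lemma \ref{lem:standard}(i), and give each of them the weight $2^{-j}$. Let $\Ga'$ consist of the paths from all the scales. There are fewer than $3k$ of them, their total weight is $S\defeq S_J$, and the function $\eta$ of Lemma \ref{lem:holder} satisfies
\[
\eta\le\sum_{j=0}^J|g_j|=F_J+2\sum_{j=1}^J(g_j)_-.
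\]

For $1\le j\le J+1$, let $B_j\defeq\{e\in E_{j-1}:f(e)\le6j^2/k\}$. By \eqref{eq:Fj}, we have $g_j>2^{-j}(k_jf-3)$ for $1\le j\le J$. So if $g_j(e)<0$, then $e\in E_{j-1}$ and $f(e)<3/k_j$, hence $e\in B_j$. Moreover $(g_j)_-\le3\cdot2^{-j}$. Since $(J+1)^2>k$, we also have $B_{J+1}=E_J$, and so $F_J\le Sf+2^{-J}\mathbf 1_{B_{J+1}}$. Altogether,
\[
\eta\le Sf+D,\qquad D\defeq6\sum_{j=1}^{J+1}2^{-j}\mathbf 1_{B_j}.
\]
On $B_j$ we have $Sf\le12j^2$, and $|B_j|\le3\cdot2^{j/2}\Phi$. Therefore
\[
\sum_e(Sf)^{q-1}D\le18\,\Phi\sum_{j\ge1}(12j^2)^{q-1}2^{-j/2}\le C\Phi,
\]
and, by Minkowski's inequality,
\[
\|D\|_q\le6\sum_{j\ge1}2^{-j}\big(3\cdot2^{j/2}\Phi\big)^{1/q}\le C\Phi^{1/q}.
\]
Since $(a+b)^q\le a^q+C(a^{q-1}b+b^q)$ for $a,b\ge0$, it follows that $\sum\eta^q\le S^qR_p(\Ga)+C\Phi$. Now apply Lemma \ref{lem:holder} and $S\ge k$.
\end{proof}

\section{Layered graphs}\label{sec:layered}

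Call $G$ {\sf layered} if $V$ is partitioned into $V_0=\{s\},V_1,\dots,V_h=\{t\}$, every edge joins consecutive layers, and the bipartite graph between any two consecutive layers is regular on each side. Let $e_i$ be the number of edges between $V_{i-1}$ and $V_i$.

\begin{lemma}\label{lem:layered}
In a layered graph, let $\Ga=\Ga(s,t)$, and let $\Ga'\subset\Ga$ have between $1$ and $k$ walks. Then
\[
R_p(\Ga)=\sum_ie_i^{1-q}\qquad\text{and}\qquad R_p(\Ga')\ge\sum_i\min\{e_i,k\}^{1-q}.
\]
\end{lemma}

\begin{proof}
From each walk of $\Ga'$ choose one edge between $V_{i-1}$ and $V_i$. This produces $n_i\le\min\{e_i,k\}$ edges. Let $\sigma\defeq\sum n_i^{1-q}$, and put the density $n_i^{1-q}/\sigma$ on these edges. It is admissible for $\Ga'$ and has energy $\sigma^{1-p}$, so $R_p(\Ga')\ge\sigma$. Choosing all the edges instead gives $R_p(\Ga)\ge\sum e_i^{1-q}$. For the reverse inequality, send $1/e_i$ along each edge from $V_{i-1}$ to $V_i$. By regularity this is a monotone flow of value $1$, and Lemma \ref{lem:holder} applies to its path decomposition.
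\end{proof}

\begin{proof}[Proof of optimality in Theorem \ref{thm:two}]
Let $k=3n^2$ and $w=3n=\sqrt{3k}$. Place $L$ layers of $w$ vertices between $s$ and $t$, and join consecutive layers completely. Then $N=Lw+2$. By Lemma \ref{lem:layered}, any $k$ walks satisfy
\[
R_2(\Ga')-R_2(\Ga)\ge(L-1)\Big(\frac1k-\frac1{w^2}\Big)=\frac{2}{3\sqrt3}\,\frac{(L-1)w}{k^{3/2}}.
\]
Let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $R\defeq m^{1-q}$ and $K\defeq K_p(N,M,m,\eps)$, the definition reads
\begin{equation}\label{eq:K}
K=\min\left\{\Big(\frac N{\eps R}\Big)^{\frac2{2q-1}},\ \Big(\frac M{\eps R}\Big)^{\frac1q},\ M\right\}.
\end{equation}

(i) Here $R=R_p(\Ga)$. A single path shows that $R\le\min\{N,M\}$, so the first two terms in \eqref{eq:K} are at least $1$. Let $k$ be a large constant times the smaller of them, rounded up. Then the error in Theorem \ref{thm:p} is at most $(q-1)\eps R$, and \eqref{eq:tol} follows from $(1-\eps)^{1-q}\ge1+(q-1)\eps$. The third term comes from Lemma \ref{lem:current}.

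(ii) The hypotheses give $R\le N$ and $\max\{1,m\}\le K\le N^2$. Let $a$ and $w$ be the least powers of $2$ with $a\ge\max\{1,m\}$ and $w^2\ge K$. Let $L\defeq\lceil\eps Rw^{2(q-1)}\rceil$. Since $w^2\ge m$,
\begin{equation}\label{eq:middle}
\eps R\le Lw^{2(1-q)}\le2R.
\end{equation}
Take layers of sizes
\[
\underbrace{1,\dots,1}_{\lfloor R\rfloor+1},\ a,\ \underbrace{w,\dots,w}_{L+1},\ a,\ 1.
\]
Join each layer of size $a$ to the neighboring layer of size $w$ by disjoint stars of equal size, using $\max\{a,w\}$ edges. Join all other consecutive layers completely. By \eqref{eq:K} and $w^2<4K$,
\[
Lw\le w+\eps Rw^{2q-1}\le CN,\qquad Lw^2\le w^2+\eps Rw^{2q}\le CM.
\]
So the graph has at most $CN$ vertices and $CM$ edges. By Lemma \ref{lem:layered},
\[
R_p(\Ga)=\lfloor R\rfloor+2a^{1-q}+2\max\{a,w\}^{1-q}+Lw^{2(1-q)}\le7R.
\]
The first term is at least $R/2$ if $m\le1$, and the second is at least $2^{1-q}R$ if $m>1$. Hence $\Mod_p(\Ga)\asymp m$.

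Define $c_0$ by $c_0^{1-q}=1+7\cdot2^q$. If $|\Ga'|\le c_0w^2$, then Lemma \ref{lem:layered} and \eqref{eq:middle} give
\[
R_p(\Ga')-R_p(\Ga)\ge(c_0^{1-q}-1)\,Lw^{2(1-q)}\ge2^q\eps\,R_p(\Ga).
\]
By convexity, $(1-\eps)^{1-q}<1+2^q\eps$ for $0<\eps\le1/2$. So \eqref{eq:tol} fails, and $\kappa_p(\Ga,\eps)>c_0K$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $p=2$.

\subsection{Via walks}

Let $c_1,\dots,c_{h-1}$ be distinct vertices outside $A\cup B$, and let $\Ga$ consist of the walks from $A$ to $B$ that visit them in this order. The case $h=2$ is computed numerically in \cite[Section 9.2.3]{ADGP}.

\begin{proposition}\label{prop:via}
For every $k\ge1$ there is $\Ga'\subset\Ga$ with $|\Ga'|\le k$ and $R_2(\Ga')\le R_2(\Ga)+2hNk^{-3/2}$.
\end{proposition}

\begin{proof}
Choose a random walk with probabilities $\lambda_\ga/\Mod_2(\Ga)$, as in \eqref{eq:kkt}. Its mean usage $\eta=\rho/\Mod_2(\Ga)$ satisfies $\sum\eta^2=R_2(\Ga)$. Cut the walk into $h$ legs at the via points. The walk is $\rho$-shortest in $\Ga$, so each leg is $\rho$-shortest between its terminals. Also $\rho>0$ on its edges, so the distance from the initial terminal strictly increases along the leg. Thus the $i$th leg defines, on average, a monotone flow $f_i$ of value $1$, and $\eta=\sum|f_i|$.

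By Lemma \ref{lem:standard}(ii), there are independent random roundings $F_i$ of $kf_i$ with $\mathbb E|F_i|=k|f_i|$. Since $|F_i(e)|$ takes at most two consecutive non-negative integer values, its variance is at most $\mathbb P(F_i(e)\ne0)$. By Lemma \ref{lem:support},
\[
\mathbb E\sum_e\Big(\sum_i|F_i(e)|\Big)^2\le k^2R_2(\Ga)+2hN\sqrt k.
\]
Fix an outcome that satisfies this bound. Split each $F_i$ into $k$ paths, concatenate them into $k$ walks of $\Ga$, and apply Lemma \ref{lem:holder}.
\end{proof}

\subsection{Random $G(n,r)$ graphs}

The algorithm of \cite{ADGP} starts from $\Ga'=\varnothing$ and $\rho=0$, and repeats the following step. It finds a $\rho$-shortest walk $\ga\in\Ga$, and stops if $\ell_\rho(\ga)^2\ge1-\eps$. Otherwise it adds $\ga$ to $\Ga'$ and replaces $\rho$ by the extremal density of $\Ga'$. We assume that, among the $\rho$-shortest walks, it picks one with the fewest hops. Remaining ties are broken arbitrarily. We write $r$ for the edge probability.

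\begin{theorem}[Inverted parabolas]\label{thm:random}
Fix $0<r<1$ and $0<\eps<1$. Let $T$ be the number of walks returned by the algorithm for two fixed vertices $s,t$ of $G(n,r)$. With probability tending to $1$ as $n\to\infty$,
\[
r^2+\frac{1-\eps}{\eps}\,r(1-r)-o(1)\ \le\ \frac Tn\ \le\ r^2+\frac8\eps\,r(1-r)+o(1).
\]
\end{theorem}

The two terms have different origins. A common neighbor of $s$ and $t$ costs one walk. The vertices adjacent to just one of them cost, on average, about $1/\eps$ walks each, and these are most numerous when $r=1/2$.

\begin{proof}
Split the other vertices into sets $X,Y,Z,W$, according to whether they are adjacent to $s$ only, to $t$ only, to both, or to neither. By Chernoff's bound we may assume that $G$ is connected, that
\[
|X|,|Y|=(r(1-r)+o(1))n,\qquad|Z|=(r^2+o(1))n,
\]
and that any $x\in X$ and $y\in Y$ have at least $r^2(1-r)^2n/2$ common neighbors in $W$. The rest of the proof is deterministic, with $n$ large. Put
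\[
m_*\defeq\Big(\frac1{|X|}+\frac1{|Y|}\Big)^{-1}=\Big(\frac{r(1-r)}2+o(1)\Big)n,\qquad\delta\defeq1-\sqrt{1-\eps}.
\]
The algorithm stops once the shortest length is at least $1-\delta$.

The walks with at most two hops are edge-disjoint, so each has length $0$ until it is added. The algorithm therefore begins by adding all of them, which takes $|Z|$ or $|Z|+1$ steps. Let $\ga_0,\ga_1,\dots$ be the walks found afterwards, let $\Ga_j\defeq\{\ga_0,\dots,\ga_{j-1}\}$, and let $\rho_j$ be the density used to find $\ga_j$. Set
\[
\alpha_j\defeq\min_{x\in X}\rho_j(sx),\qquad\beta_j\defeq\min_{y\in Y}\rho_j(yt),\qquad m_j\defeq\Mod_2(\Ga_j),
\]
with $m_0=0$. Call a path {\sf standard} if it has the form $(s,x,y,t)$ or $(s,x,w,y,t)$ with $x\in X$ and $y\in Y$. Its edges other than $sx$ and $yt$ are its {\sf inner} edges. We claim that, as long as $j\le3n/\eps$ and the algorithm is running,
\begin{equation}\label{eq:claim}
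\ga_j\text{ is standard and }\ell_{\rho_j}(\ga_j)=\alpha_j+\beta_j.
\end{equation}
We argue by induction, so assume that the walks of $\Ga_j$ are standard.

{\em Step 1: the edges at $s$ and $t$.} Standard paths share no edge with the initial walks. So $\rho_j$ equals $1$ on $st$ and $1/2$ on the edges joining $Z$ to $s$ and $t$. Elsewhere it is the extremal density $\sum\lambda_\ga x_\ga$ of $\Ga_j$. The values of $\rho_j$ on the edges from $s$ to $X$ add up to $m_j$, as do those on the edges from $Y$ to $t$. The inner edges have energy at least $\sum\lambda_\ga^2\ge m_j^2/j$. Hence $m_j\ge m_j^2(1/m_*+1/j)$ for $j\ge1$, and so
\begin{equation}\label{eq:mj}
m_j\le\frac{jm_*}{j+m_*},\qquad\alpha_j\le\frac{m_j}{|X|},\qquad\beta_j\le\frac{m_j}{|Y|}.
\end{equation}
Now $m_*/|X|$ and $m_*/|Y|$ tend to $1/2$, while $j/(j+m_*)$ stays away from $1$. Thus $\alpha_j,\beta_j<1/2$.

{\em Step 2: repeated ends.} For given $x,y$, the family $\Ga_j$ contains at most $1+1/\delta$ walks $(s,x,w,y,t)$ with $w\in W$. Indeed, suppose that the last of them is $\ga_i$. Then $\rho_i(sx)+\rho_i(yt)<1-\delta$, so each earlier one has $\rho_i(xw)+\rho_i(wy)>\delta$. Every standard path with an edge from $x$ to $W$ begins with $sx$, and similarly for $y$. So \eqref{eq:kkt} gives
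\begin{equation}\label{eq:spread}
\sum_{w\in W}\rho_i(xw)\le\rho_i(sx),\qquad\sum_{w\in W}\rho_i(wy)\le\rho_i(yt),
\end{equation}
where the sums run over neighbors. Hence there are at most $1/\delta$ earlier walks.

{\em Step 3: unused edges.} Let $x$ attain $\alpha_j$. We show that $\Ga_j$ uses only $O(n^{2/3})$ edges from $x$ to $W$. Such an edge lies on some $\ga=(s,x,w,y,t)\in\Ga_j$. Let $\zeta\defeq\rho_j(xw)$, and let $d$ be the number of walks of $\Ga_j$ that end with $yt$. Any such walk $\ga'$ with $\lambda_{\ga'}>0$ has length $1\le\ell_{\rho_j}(\ga)$, and its first edge has density at least $\alpha_j$. So its inner edges have total density at most $\zeta+\rho_j(wy)$.

If $\ga'$ uses $wy$, its other inner edge has density at most $\zeta$, and hence $\lambda_{\ga'}\le\zeta$. This shows that $\rho_j(wy)\le d\zeta$. It follows that every such $\ga'$ has $\lambda_{\ga'}\le(1+d)\zeta$, and so $\rho_j(yt)\le d(1+d)\zeta$. Therefore
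\[
\tfrac12<1-\alpha_j\le\zeta+\rho_j(wy)+\rho_j(yt)\le(1+d)^2\zeta.
\]
By \eqref{eq:spread} for $\rho_j$, at most $(1+n^{1/3})^2$ vertices $w$ arise with $d\le n^{1/3}$. At most $3n^{2/3}/\eps$ vertices $y$ have $d>n^{1/3}$, and by Step 2 each accounts for at most $1+1/\delta$ vertices $w$. This proves the bound. The same bound holds for a vertex $y$ attaining $\beta_j$.

These minimizers $x,y$ thus have a common neighbor $w\in W$ with $\rho_j(xw)=\rho_j(wy)=0$. This gives a path of four hops and length $\alpha_j+\beta_j$. Since $\alpha_j,\beta_j<1/2$, no walk is shorter, and every walk of this length leaves $s$ through $X$ and reaches $t$ through $Y$. The rule for ties now gives \eqref{eq:claim}.

{\em Step 4: counting.} Let $b_j\defeq m_*-m_j>0$ and $h_j\defeq1-\alpha_j-\beta_j$. The algorithm stops at the first $j$ with $h_j\le\delta$; call it $j_*$. By \eqref{eq:mj},
\begin{equation}\label{eq:gap}
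h_j\ge\frac{b_j}{m_*}\ge\frac{m_*}{j+m_*}.
\end{equation}
The density $\rho_j$ is the point of least norm in a convex set that contains $\rho_{j+1}$. Also, the length of $\ga_j$, which has at most four edges, rises by at least $h_j$. Hence
\[
b_j-b_{j+1}\ge\|\rho_{j+1}-\rho_j\|_2^2\ge h_j^2/4.
\]
With \eqref{eq:gap} this gives $1/b_{j+1}\ge1/b_j+1/(4m_*^2)$, so $b_j\le4m_*^2/j$. After $\lceil4m_*/\delta\rceil$ steps we have $b_j\le m_*\delta$, and every further step lowers $b_j$ by more than $\delta^2/4$. As $\delta\ge\eps/2$, we get $j_*\le1+16m_*/\eps$. This is less than $3n/\eps$, so we never leave the range of \eqref{eq:claim}. In the other direction, \eqref{eq:gap} gives $j_*\ge m_*(1-\delta)/\delta\ge2m_*(1-\eps)/\eps$. Since $T=|Z|+j_*+O(1)$, the theorem follows.
\end{proof}

\begin{remark}
The experiments in \cite{ADGP} use $n\le42$ and $\eps=10^{-2}$. Theorem \ref{thm:random} concerns the limit $n\to\infty$. It produces the shape seen there, but does not predict those numerical values, and we have not shown that $T/n$ converges.
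\end{remark}

\section{Conclusion}

We determined how many walks are needed, in the worst case, to approximate the modulus of a connecting family. No choke point is required for this number to be far below $N^2$. For $p=2$, about $(N\Mod_2(\Ga)/\eps)^{2/3}$ paths always suffice, and layered graphs show that they can be necessary. Our subfamilies come from integer flows, and we do not know whether the algorithm of \cite{ADGP}, with a suitable rule for ties, always stops after a comparable number of steps. It would also be of interest to find the best constant for $p\ne2$.

\begin{thebibliography}{99}

\bibitem{AMO} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, \emph{Network flows: theory, algorithms, and applications}, Prentice Hall, 1993.

\bibitem{ABPPW} N. Albin, M. Brunner, R. Perez, P. Poggi-Corradini, and N. Wiens, \emph{Modulus on graphs as a generalization of standard graph theoretic quantities}, Conform. Geom. Dyn. \textbf{19} (2015), 298--317.

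\bibitem{ADGP} N. Albin, F. Darabi Sahneh, M. Goering, and P. Poggi-Corradini, \emph{Modulus of families of walks on graphs}, arXiv:1401.7640.

\bibitem{AP} N. Albin and P. Poggi-Corradini, \emph{Minimal subfamilies and the probabilistic interpretation for modulus on graphs}, J. Anal. \textbf{24} (2016), 183--208.

\bibitem{BKS} G. Baier, E. K\"ohler, and M. Skutella, \emph{The $k$-splittable flow problem}, Algorithmica \textbf{42} (2005), 231--248.

\bibitem{caceres} M. C\'aceres, M. Cairo, A. Grigorjew, S. Khan, B. Mumey, R. Rizzi, A. I. Tomescu, and L. Williams, \emph{Width helps and hinders splitting flows}, arXiv:2207.02136.

\bibitem{CLSWZ} P. H. Chan, L. C. Lau, A. Schild, S. C. Wong, and H. Zhou, \emph{Network design for $s$-$t$ effective resistance}, arXiv:1904.03219.

\bibitem{duff} R. J. Duffin, \emph{The extremal length of a network}, J. Math. Anal. Appl. \textbf{5} (1962), 200--215.

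\bibitem{ET} S. Even and R. E. Tarjan, \emph{Network flow and testing graph connectivity}, SIAM J. Comput. \textbf{4} (1975), 507--518.

\bibitem{GY} Z. Galil and X. Yu, \emph{Short length versions of Menger's theorem}, Proc. 27th ACM Symposium on Theory of Computing, 1995.

\bibitem{KL} D. R. Karger and M. S. Levine, \emph{Finding maximum flows in undirected graphs seems easier than bipartite matching}, Proc. 30th ACM Symposium on Theory of Computing, 1998.

\bibitem{pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. No. 5, \'Ecole Polytechnique, Palaiseau.

\end{thebibliography}

\end{document}
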